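# A Pair or a Star: The Invariant Set in Gaussian Regression with Independent Causes and Conditionally Independent Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant learning usually treats all $2^p$ subsets of predictors as candidates and relies on differences between environments to remove the wrong ones. We ask how many candidates there are before any environments are compared. We use the Gaussian linear model of Zhang, Shen and Zhang, in which the causes of the response are independent, its effects are independent given the response and the causes, and every predictor has a nonzero link to the response. Links from causes to effects are arbitrary, and faithfulness is not assumed. We prove that the candidates always form a pair or a star. Hence there are at most $p+1$ of them, and the number of causes is determined to within one.

Given known variance bounds and a known lower bound $\theta$ on the links to the response, a polynomial-time algorithm returns at most $p+1$ sets, including the true one with high probability, from $O(\theta^{-4}\log p)$ observations in each of a fixed number of environments. This order is optimal. If either independence assumption is dropped, deciding whether an invariant set exists becomes NP-complete. Given the exact covariance, a polynomial-size list can also be computed for any acyclic linear Gaussian model with independent errors in which boundedly many predictors have both a parent and a child.

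## 1 Introduction

When a response is observed in several environments, its causes can be sought as a set of predictors on which its regression stays the same. This strategy has two costs. The environments must differ enough to expose every wrong set, and there are exponentially many sets to examine. A joint model for the response and the predictors might lower both costs, because most sets could fail to fit even a single environment.

A small example shows the obstacle. Let $y=x_1+x_2+\varepsilon$ with independent causes, and let $x_3=y-x_1-x_2+\xi$ be a readout of the response adjusted for them. The direct and indirect paths into $x_3$ cancel. The three predictors are then independent, and $x_3$ passes for a third cause. Two such readouts cannot pass together, since they share $\varepsilon$. However, more elaborate cancellations can exchange arbitrarily many causes for effects, and it is not evident that the resulting ambiguity has any useful bound.

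### 1.1 Related work

Invariant causal prediction [2], environment invariant least squares [3] and Bayesian invariant prediction [4] search over subsets. Mixed-integer programming can accelerate the search [5], but Gu et al. [6] prove that the general problem is NP-hard. Efficient methods are available under additive interventions [7, 8] or an additional low-dimensional condition [6]. Their models allow dependence that ours excludes, and all of them need sufficient heterogeneity.

A second literature learns structure from one distribution. Under faithfulness, two independent causes are recognized by the collider they form at the response. Finite-sample guarantees of this kind use strong faithfulness [9], which can exclude much of the parameter space [10]. Alternatives assume that the true graph is the sparsest one [11] or restrict the noise variances [12, 13]. Boege et al. [14] study the geometry of Gaussian models with prescribed zeros in both the covariance matrix and its inverse. Each of our candidates specifies such a model, and we determine which of them can contain a common distribution.

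The closest work is Bayesian environment invariant regression (`BEIR`), by Zhang, Shen and Zhang [1], whose data-generating model we adopt. Their identifiability result for that model imposes a heterogeneity condition on each of the $2^p-1$ wrong sets. They also examine homogeneous environments in the submodel without links from causes to effects. Their posterior fits this submodel, and its guarantees require the omitted links to be dominated by the links from the response. They leave high dimensions open. We therefore ask: in their full model, how much of the invariant set is left for heterogeneity to decide?

### 1.2 Our approach: pairwise structural constraints

Two causes must be uncorrelated, and two effects must have zero partial correlation. These requirements form a 2-SAT formula. Cancellation can remove either constraint from a given pair. It cannot remove both from a pair consisting of a cause and an effect, because the total and direct effects differ by the nonzero path through the response.

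This observation leads to four results.

1. We determine every family of sets that can fit the same Gaussian distributions in the model of [1], and show that each such family occurs (Theorem 2).
2. Under variance bounds and a minimum signal condition, we compute a list of at most $p+1$ sets containing the truth, in polynomial time and with $p$ possibly much larger than the sample size (Theorem 3). The sample size has optimal order for fixed variance bounds and a fixed number of environments (Proposition 5).
3. With exact covariances as input, dropping either independence assumption turns a polynomial-time problem into an NP-complete one (Theorem 6).
4. With an exact covariance and independent errors, polynomial lists persist when boundedly many predictors act as mediators (Theorem 7).

### 1.3 Organization

Section 2 gives the model and the classification. Section 3 describes the algorithm, and Section 4 states its guarantees. Section 5 relaxes the model, and Section 6 concludes. All proofs are in the supplementary materials, Sections S1–S3.

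## 2 Problem Setup

### 2.1 Admissible and valid sets

There are $E$ environments. In environment $e$, the model of [1] with invariant set $I\subseteq[p]$ is

$$
\begin{aligned}
x_j&=\mu_j^{(e)}+\xi_j, && j\in I,\\
y&=\textstyle\sum_{j\in I}\beta_jx_j+\varepsilon,\\
x_k&=\mu_k^{(e)}+\alpha_k^{(e)}y+\textstyle\sum_{j\in I}\zeta_{kj}^{(e)}x_j+\xi_k, && k\notin I.
\end{aligned}\tag{1}
$$

The noises are independent centered Gaussians with $\operatorname{Var}(\xi_j)=\psi_j^{(e)}>0$ and $\operatorname{Var}(\varepsilon)=\sigma_y^2>0$. Each $\beta_j$ is nonzero, and each $k\notin I$ has $\alpha_k^{(e)}\ne0$ for at least one $e$. We call the predictors in $I$ causes and the others effects. The coefficients $\zeta_{kj}^{(e)}$ are unrestricted.

**Definition 1 (Admissible and valid sets).** Fix a nondegenerate Gaussian law in each environment. A set $I$ is *valid* if these laws can be written as (1). It is *admissible* if they can be so written when the response equation may have its own intercept, nonzero coefficients and noise variance in each environment. Write $\mathcal A$ for the family of admissible sets.

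Admissibility makes no use of invariance. An admissible set is valid exactly when the regression of $y$ on $x_I$ has zero intercept and the same coefficients and residual variance in all environments.

Give the response the index $0$. Let $\Sigma^{(e)}$ be the covariance matrix of $(y,x)$, and let $\Omega^{(e)}$ be its inverse.

**Proposition 1 (Pairwise characterization).** *A set $I$ is admissible if and only if:*

- *(a) $\Sigma^{(e)}_{jk}=0$ for all distinct $j,k\in I$ and all $e$;*
- *(b) $\Omega^{(e)}_{jk}=0$ for all distinct $j,k\in[p]\setminus I$ and all $e$;*
- *(c) each $j\in I$ has $\Sigma^{(e)}_{j0}\neq0$ for all $e$;*
- *(d) each $k\in[p]\setminus I$ has $\Omega^{(e)}_{k0}\ne0$ for some $e$.*

Each condition involves at most two membership indicators, so $\mathcal A$ is the solution set of a 2-SAT formula. Such formulas can have exponentially many solutions in general.

### 2.2 Identifiability before comparing environments

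An *upper star* is a family $\{M\}\cup\{M\cup\{k\}:k\in K\}$ with $K\subseteq M^c$. A *lower star* is a family $\{M\}\cup\{M\setminus\{k\}:k\in K\}$ with $K\subseteq M$. The set $K$ may be empty. A *pair* consists of two sets, neither containing the other, whose sizes differ by at most one.

**Theorem 2 (Classification).**

*(i) If $\mathcal A$ is nonempty, it is an upper star, a lower star or a pair. In particular, $|\mathcal A|\le p+1$, and any two admissible sets differ in size by at most one.*

*(ii) Let $E=1$. Every star or pair that has neither $\emptyset$ nor $[p]$ as a member equals $\mathcal A$ for some centered Gaussian law. The only other nonempty families that occur are the upper star with $M=\emptyset$, $K=[p]$, and the lower star with $M=K=[p]$. Both do occur.*

Repeating a law from (ii) in every environment makes all its admissible sets valid. The bounds in (i) are therefore sharp for valid sets too, for every $E$. The two members of a pair may even be complementary, so that no predictor has an identified role although only two explanations exist.

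The theorem shows exactly what heterogeneity has to do. The true set $I_0$ is identified if and only if each of the at most $p$ other members of $\mathcal A$ fails to be valid. The environments need only choose between two sets, or decide which predictor, if any, changes role relative to the center of a star.

**Remark 1 (Exact computation).** Branch on the indicators one at a time, and prune unsatisfiable branches with a 2-SAT solver [15]. This lists all solutions with polynomial work per solution. Given exact means and covariances, all admissible and all valid sets are thus found in polynomial time.

## 3 Invariant List Recovery

### 3.1 Estimating the constraints

Suppose we have $n$ independent centered observations in each environment. Unknown means can be removed by orthonormal contrasts at the cost of one observation. Within an environment, let $X_0,\dots,X_p\in\mathbb R^n$ be the data columns, and put $\langle a,b\rangle_n=a^Tb/n$ and $\hat\Sigma_{jk}=\langle X_j,X_k\rangle_n$. The algorithm uses the bounds $\kappa$ and $\theta$ of Section 4 through

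$$\rho=\frac{\theta}{2\kappa},\qquad \lambda=\frac{\rho^2}{4}.$$

The difficulty is condition (b), since the rows of $\Omega$ belonging to causes can be dense and the design can be badly conditioned. We will show that a predictor which cannot be decorrelated from the others must be a cause. A failure of decorrelation therefore supplies a correct constraint.

Fix $k\in[p]$ and $P\subseteq[p]\setminus\{k\}$. A *score* for $j\in[p]\setminus(P\cup\{k\})$ is a vector $z\in\mathbb R^n$ with

$$
\begin{gathered}
\langle z,X_j\rangle_n=1,\qquad \langle z,z\rangle_n\le2\kappa,\\
\langle z,X_l\rangle_n=0\ \ (l\in P\cup\{0\}),\qquad
|\langle z,X_l\rangle_n|\le\lambda\ \ (l\in[p]\setminus\{j,k\}).
\end{gathered}
$$

Start from $P=\emptyset$. While some $j\in[p]\setminus(P\cup\{k\})$ has no score, add the smallest such $j$ to $P$. At termination put $S=[p]\setminus(P\cup\{k\})$, and let $z_j$ be the score of least norm for each $j\in S$. Compute

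$$
\hat g\in\arg\min\Big\{\|g\|_1:\ g\in\mathbb R^S,\ |\langle z_j,X_k-X_Sg\rangle_n|\le\lambda/4\ \text{ for all }j\in S\Big\},\tag{2}
$$

with $\hat g=0$ if the program is infeasible.

The scores come from debiased regression [19, 20]. Program (2) is a preconditioned Dantzig selector [21], which we analyze by the coherence argument of Lounici [22]. Iteratively setting aside badly conditioned coordinates is an idea of Kelner et al. [23].

### 3.2 From constraints to a list

**Algorithm 1: Invariant list recovery**

**Input:** the data and the bounds $\kappa,\theta$. **Output:** a list $\mathcal L$ of subsets of $[p]$.

*Step 1: Pairwise constraints.*

1. Set $R=\{j\in[p]:\min_e|\hat\Sigma_{j0}^{(e)}|\ge3\rho/2\}$.
2. Form a graph $G$ on $[p]$ by joining distinct $j,k$ if $\max_e|\hat\Sigma^{(e)}_{jk}|>\lambda$.
3. Run Section 3.1 for every $e$ and $k$. Form a graph $H$ by joining $k$, in each run, to every $j\in P$ and every $j\in S$ with $|\hat g_j|>\lambda$.

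*Step 2: Enumeration.*

4. Let $\mathcal F$ consist of the sets $J\subseteq R$ such that $J$ contains no edge of $G$ and $J^c$ contains no edge of $H$.
5. List the inclusion-maximal members of $\mathcal F$. Stop and return the empty list if there are none, or if more than $p+1$ appear.
6. Let $m$ be their largest size. Return $\mathcal L=\{J\in\mathcal F:|J|\ge m-1\}$.

The family $\mathcal F$ is stored as a 2-SAT formula and is never listed in full.

## 4 Theoretical Guarantees

### 4.1 Behavior of the list

Let the data follow (1) with invariant set $I_0$, and put $s=|I_0|$. In this section we also allow *irrelevant* predictors: indices $k\notin I_0$ with $\alpha_k^{(e)}=0$ and $\zeta_{kj}^{(e)}=0$ for all $e,j$. Their noises remain mutually independent.

**Assumption 1.** For a known $\kappa\ge1$, in every environment all variables have variance at most $1$, and $\psi_j^{(e)}\ge1/\kappa$ for all $j\in[p]$.

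This fixes the scale and keeps some noise in each predictor. It allows the smallest eigenvalue of $\Sigma^{(e)}$ to be of order $1/p$.

**Assumption 2.** For a known $\theta\in(0,1]$, we have $|\beta_j|\ge\theta$ for $j\in I_0$, and $\max_e|\alpha_k^{(e)}|\ge\theta$ for each $k\notin I_0$ that is not irrelevant.

This concerns only links to the response. The coefficients $\zeta_{kj}^{(e)}$ may exceed $\alpha_k^{(e)}$, be arbitrarily small, or cancel other paths exactly.

**Theorem 3 (List recovery).** *There is a universal constant $C_1$ with the following property. Suppose that Assumptions 1–2 hold, $\delta\in(0,1)$, and*

$$n\ge C_1\kappa^5\theta^{-4}\log(2pE/\delta).$$

*Then, with probability at least $1-\delta$,*

$$I_0\in\mathcal L,\qquad|\mathcal L|\le p+1,\qquad \big||J|-s\big|\le1\ \text{ for all }J\in\mathcal L.$$

*Algorithm 1 solves $O(Ep^3)$ linear or convex quadratic programs of polynomial size and performs polynomially many further operations.*

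The theorem needs no heterogeneity, and the algorithm is not told $s$. There is no separate sparsity term because the assumptions imply $s\le\kappa/\theta^2$.

**Remark 2 (Bayesian use).** Let $\Pi$ be any posterior on the $2^p$ sets, such as that of the unsimplified model (1). On the event of Theorem 3, conditioning $\Pi$ on $\mathcal L$ requires at most $p+1$ marginal likelihoods. It changes $\Pi$ by at most $1-\Pi(I_0)$ in total variation.

Heterogeneity can now be used to choose from the list. Let $b_J^{(e)}$ and $v_J^{(e)}$ be the coefficients and residual variance in the regression of $y$ on $x_J$, and set

$$\Delta(J)=\max_{e,e'}\max\big\{\|b_J^{(e)}-b_J^{(e')}\|_\infty,\ |v_J^{(e)}-v_J^{(e')}|\big\}.$$

Call $J\ne I_0$ a *rival* if $\big||J|-s\big|\le1$ and, in every environment,

- $|\Sigma_{j0}|\ge\rho$ for $j\in J$, and $|\Sigma_{jk}|\le2\lambda$ for distinct $j,k\in J$;
- $|\zeta_{kj}|\le2\lambda$ for $j\in I_0\setminus J$ and $k\notin I_0\cup J$.

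**Proposition 4 (Selection from the list).** *Under the conditions of Theorem 3, suppose every rival has $\Delta(J)\ge\Delta_0$, where $\Delta_0\in(0,1]$. Estimate $\Delta(J)$ by least squares from an independent sample of size*

$$n'\ge C_2\kappa(\theta^{-2}+\Delta_0^{-2})\log(2pE/\delta)$$

*per environment, where $C_2$ is universal. The minimizer of the estimate over $\mathcal L$ is $I_0$ with probability at least $1-2\delta$. If there is no rival, then $\mathcal L=\{I_0\}$ with probability at least $1-\delta$.*

### 4.2 A matching lower bound

**Proposition 5 (Necessary sample size).** *Let $p\ge16$, $\kappa\ge2$, $\theta^2\le1/6$ and $nE\le(\log p)/(18\theta^4)$. For every procedure that returns a list, there is a model satisfying Assumptions 1–2 under which*

$$\mathbb P\big(I_0\in\mathcal L\ \text{and}\ |\mathcal L|\le p+1\big)\le1/2.$$

For fixed $E$, $\kappa\ge2$ and $\delta<1/2$, the order $\theta^{-4}\log p$ is therefore optimal, even among procedures with unlimited computation. The bound uses identical environments and unknown noise variances, whereas the posterior analysis in [1] assumes identifiability and known variances.

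## 5 Relaxing the Dependence Structure

### 5.1 Both independence assumptions are needed

**Theorem 6 (Computational boundary).** *Given the rational covariance matrices of two centered Gaussian environments, consider deciding whether a valid set exists. For model (1), this takes polynomial time. It is NP-complete under either one of the following changes:*

- *(a) the noises $(\xi_k)_{k\notin I}$ may have any positive definite covariance in each environment;*
- *(b) the causes $(x_j)_{j\in I}$ may have any positive definite covariance in each environment.*

Thus the hardness found in [6] for general invariance search already appears when only one of the two assumptions is removed.

### 5.2 Boundedly many mediators

Consider now any linear Gaussian structural equation model on a directed acyclic graph over $(y,x)$, with independent errors of positive variance and nonzero edge weights. A *mediator* is a predictor with both a parent and a child. Model (1) has no mediators. Let $\mathcal P_r(\Sigma)$ be the family of parent sets of $y$ over all such models with covariance $\Sigma$ and at most $r$ mediators.

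**Theorem 7 (Few mediators).** *For every positive definite $\Sigma$, a list of at most $2^r(p+1)^{2r+1}$ sets containing $\mathcal P_r(\Sigma)$ can be computed in $(p+1)^{O(r+1)}$ arithmetic operations. If $p\ge2r+1$, some $\Sigma$ has*

$$|\mathcal P_r(\Sigma)|\ge\lfloor(p-r)/(r+1)\rfloor^{r+1}.$$

Here degrees are unbounded, faithfulness is not assumed, and predictors need not be adjacent to the response. For fixed $r$, the covariance of one environment reduces invariance search to polynomially many sets. The degree of the polynomial must grow linearly in $r$.

## 6 Discussion

The two independence assumptions in [1] nearly determine the invariant set. At every parameter value they leave only a pair or a star, and they make the search polynomial without discarding the links from causes to effects.

The study is theoretical, and several questions remain. We have not optimized the dependence on $\kappa$ or $E$, and Algorithm 1 does not adapt to unknown $\kappa$ and $\theta$. Proposition 4 gives a sufficient condition and ignores shifts in means. Theorem 7 is a population result, and we have no finite-sample version of it.

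## Supplementary Materials

The *majority* of three sets consists of the elements lying in at least two of them. We use two standard facts.

- The solutions of a 2-SAT formula are closed under majority. Indeed, in each clause some literal is true in two of any three solutions.
- A family of subsets of an $N$-element set that shatters no $d+1$ elements has at most $\sum_{i\le d}\binom Ni\le(N+1)^d$ members [16]. A set is *shattered* if each of its subsets is its intersection with some member.

We omit the superscript $(e)$ when one environment is fixed.

### S1 Proofs for Section 2

#### S1.1 Proof of Proposition 1

Fix $I$. A nondegenerate Gaussian law is uniquely described by the law of $x_I$, the regression of $y$ on $x_I$, and the regression of $x_{I^c}$ on $(x_I,y)$. The last regression has error covariance $(\Omega_{I^cI^c})^{-1}$ and coefficient matrix $-(\Omega_{I^cI^c})^{-1}\Omega_{I^c,I\cup\{0\}}$. Hence the noises in (1) are independent exactly when (a) and (b) hold. In that case

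$$\beta_j=\Sigma_{j0}/\Sigma_{jj},\qquad\alpha_k=-\Omega_{k0}/\Omega_{kk},\qquad\zeta_{kj}=-\Omega_{kj}/\Omega_{kk},$$

and the nonvanishing requirements are (c) and (d). ∎

We record two consequences of (1). First, for $j\in I$ and $k\notin I$,

$$\Sigma_{jk}/\psi_j-\zeta_{kj}=\alpha_k\beta_j.\tag{S1}$$

Second, center all variables and use covariance as the inner product. Let $u_j$ be the projection of $x_j$ on the span of $x_I$ and $y$, which has dimension $|I|+1$. The residual $x_j-u_j$ is $0$ or $\xi_j$. Therefore

$$\langle u_j,u_k\rangle=\Sigma_{jk}\quad(j\ne k),\qquad\langle u_j,y\rangle=\Sigma_{j0}.\tag{S2}$$

#### S1.2 Proof of Theorem 2(i)

Let $I,J\in\mathcal A$, and form the projections for $I$ in any environment. By (S2), (a) and (c), the vectors $u_j$ with $j\in J$ are nonzero and orthogonal. Thus $|J|\le|I|+1$. This proves the size bound and settles the case $|\mathcal A|\le2$.

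Suppose $|\mathcal A|\ge3$, and put $F_j=\{I\in\mathcal A:j\in I\}$. If $F_j\ne F_k$, then after exchanging $j$ and $k$ if necessary, some admissible $I$ contains $j$ and omits $k$. Apply (S1) for this $I$ in an environment with $\alpha_k\neq0$. It gives $\Sigma_{jk}\ne0$ or $\Omega_{jk}\ne0$. By (a) and (b),

$$F_j\cap F_k=\emptyset\quad\text{or}\quad F_j\cup F_k=\mathcal A.\tag{S3}$$

Let $\Phi$ be the collection of distinct sets $F_j$ other than $\emptyset$ and $\mathcal A$. By (S3), no member of $\Phi$ contains another.

Suppose that $F,F'\in\Phi$ are disjoint, and let $F''$ be a third member. If $F\cup F''=\mathcal A$, then $F'\subseteq F''$, which is impossible. So a member that is disjoint from one other member is disjoint from all others. Applying this again to each $F''$ shows that $\Phi$ is pairwise disjoint. If instead no two members are disjoint, (S3) shows that their complements are pairwise disjoint.

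In the first case let $M=\bigcap_{I\in\mathcal A}I$. Each $I\in\mathcal A$ lies in at most one $F\in\Phi$. If it lies in none, then $I=M$. If it lies in $F$, then $I=M\cup\{j:F_j=F\}$. The sets $I\setminus M$ are therefore pairwise disjoint. The majority of three distinct admissible sets is then $M$, so $M\in\mathcal A$. The size bound gives $|I\setminus M|\le1$, and $\mathcal A$ is an upper star.

In the second case apply the same argument to $\{I^c:I\in\mathcal A\}$. This family is also closed under majority and obeys the size bound. Hence $\mathcal A$ is a lower star. ∎

#### S1.3 Proof of Theorem 2(ii)

When $E=1$, Proposition 1 is symmetric under $\Sigma\leftrightarrow\Omega$ and $I\leftrightarrow I^c$. It suffices to treat upper stars and pairs.

*The empty set.* Suppose $\emptyset\in\mathcal A$. Then $x_k=\alpha_ky+\xi_k$ with $\alpha_k\ne0$ for every $k$, so every singleton satisfies (a)–(d). The size bound excludes all larger sets. Such laws clearly exist.

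*Other upper stars.* Let $M\ne\emptyset$ and $D=(M\cup K)^c$. With unit noise variances and $w=\sum_{j\in M}x_j$, take

$$y=w+\varepsilon,\qquad x_k=y-w+\xi_k\ \ (k\in K),\qquad x_d=y+w+\xi_d\ \ (d\in D).$$

The set $M$ is admissible. For $k\in K$ we have $\Sigma_{kM}=0$ and $\Sigma_{k0}=1$, so $M\cup\{k\}$ is admissible too. If $D=\emptyset$, then $|K|\ge2$ because $[p]$ is not in the star, and part (i) allows no further member.

Let $D\ne\emptyset$ and $J\in\mathcal A$. For $j\in M$, $k\in K$ and $d\in D$,

$$\Sigma_{jd}=2,\qquad\Omega_{jd}=-1,\qquad\Omega_{jk}=1,\qquad\Omega_{j0}=|D|-|K|-1.$$

Also, all entries of $\Sigma_{M^cM^c}$ and $\Omega_{MM}$ are positive. The first two identities show that $J$ contains exactly one of $j,d$ for every such pair. Thus $J\setminus K$ is $M$ or $D$. If it is $M$, then (a) gives $|J\cap K|\le1$, as required. If it is $D$, then (b) gives $J=M^c$, and (a) and (b) force $|M|=|M^c|=1$. But then $\Omega_{j0}=0$, contradicting (d).

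*Pairs.* Write the two sets as $A\cup B$ and $A\cup C$, where $A,B,C,D$ partition $[p]$. Put $b=|B|$ and $c=|C|$, with $1\le b\le c\le b+1$. First suppose $A=D=\emptyset$.

Choose $\nu_1>\dots>\nu_b>\nu_{b+1}=1$. Near a vector $d$ with strictly decreasing entries, the ordered eigenvalues of $\operatorname{diag}(d)-t^2\mathbf 1\mathbf 1^T$ are smooth in $(d,t)$ for small $t$, and equal $d$ at $t=0$. By the implicit function theorem, for small $t>0$ there are diagonal matrices $\Lambda_B,\Lambda_C$ with

$$\Lambda_B-t^2\mathbf 1\mathbf 1^T=U\operatorname{diag}(\nu_1,\dots,\nu_b)U^T,\qquad
\Lambda_C-t^2\mathbf 1\mathbf 1^T=V\operatorname{diag}(\nu_1,\dots,\nu_c)V^T.$$

Here $U,V$ are orthogonal and tend to the identity as $t\to0$. Let $T_0$ be the $b\times c$ diagonal matrix with entries $(1-1/\nu_i)^{1/2}$, and let $T=UT_0V^T$. Take

$$x\sim N(0,\Gamma),\qquad\Gamma=\begin{pmatrix}\mathbf I&T\\T^T&\mathbf I\end{pmatrix},\qquad y=t\mathbf 1^Tx+\varepsilon,\qquad\sigma_y^2=1.$$

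The matrix $\Gamma$ is positive definite because $\|T\|<1$. The diagonal blocks of $\Gamma^{-1}$ are

$$(\mathbf I-TT^T)^{-1}=\Lambda_B-t^2\mathbf 1\mathbf 1^T,\qquad(\mathbf I-T^TT)^{-1}=\Lambda_C-t^2\mathbf 1\mathbf 1^T.$$

Since $\Omega_{[p][p]}=\Gamma^{-1}+t^2\mathbf 1\mathbf 1^T$, both $\Omega_{BB}$ and $\Omega_{CC}$ are diagonal. Moreover, $\Omega_{j0}=-t$ and $\Sigma_{j0}=t(\Gamma\mathbf 1)_j>0$ for small $t$. Hence $B$ and $C$ are admissible. If $b=c=1$, then also $\Sigma_{BC}=T\ne0$ and $\Omega_{BC}=t^2-T/(1-T^2)\ne0$ for small $t$.

For general $A$ and $D$, add independent standard Gaussian predictors $x_a$ for $a\in A$, replace $y$ by $y+\sum_{a\in A}x_a$, and then set $x_d=y+\xi_d$ for $d\in D$. Both $A\cup B$ and $A\cup C$ are admissible, and $\Sigma_{BC}$ and $\Omega_{BC}$ are unchanged.

By part (i), a third admissible set would make $\mathcal A$ a star. This requires $b=c=1$ and center $A$ or $A\cup B\cup C$. These centers are excluded by $\Omega_{BC}\ne0$ and $\Sigma_{BC}\ne0$, respectively. ∎

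### S2 Proofs for Section 4

From $s\theta^2/\kappa\le\operatorname{Var}(y)\le1$ and $\rho\le1/2$, we have

$$\kappa s\lambda\le1/16,\qquad\lambda\le\rho/8.\tag{S4}$$

Set $\zeta_{kj}=0$ for $j\notin I_0$. Below, $c$ denotes a positive universal constant.

#### S2.1 Accuracy of the constraints

**Lemma S1.** *Under the conditions of Theorem 3, the following hold with probability at least $1-\delta$, in all environments.*

1. *$I_0\in\mathcal F$.*
2. *If $j\in R$, then $|\Sigma_{j0}|\ge\rho$.*
3. *If distinct $j,k$ are not joined in $G$, then $|\Sigma_{jk}|\le2\lambda$.*
4. *If $j\in I_0$ and $k\notin I_0$ are not joined in $H$, then $|\zeta_{kj}|\le2\lambda$.*

*Proof.* In this proof, $\xi_j$ also denotes the vector of $n$ noise values. We require three groups of events in each environment.

*Covariances.* Bernstein's inequality gives $|\hat\Sigma_{jk}-\Sigma_{jk}|\le\lambda$ except with probability $2e^{-cn\lambda^2}$ per entry.

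*Existence of scores.* For $j\notin I_0$, let $r_j$ be the least squares residual of $X_j$ on $(X_{I_0},X_0)$. Then $n\langle r_j,r_j\rangle_n/\psi_j\sim\chi^2_{n-s-1}$. By (S4), $s+1\le n/4$ when $C_1$ is large. So $\langle r_j,r_j\rangle_n\ge1/(2\kappa)$ except with probability $e^{-cn}$.

On this event, $z_j^*=r_j/\langle r_j,r_j\rangle_n$ has $\langle z_j^*,z_j^*\rangle_n\le2\kappa$ and $\langle z_j^*,X_j\rangle_n=1$. It is orthogonal to $X_{I_0}$ and $X_0$. For $l\in[p]\setminus(I_0\cup\{j\})$, we have $\langle z_j^*,X_l\rangle_n=\langle z_j^*,\xi_l\rangle_n$. Given $z_j^*$, this is a centered Gaussian with variance at most $2\kappa/n$. It exceeds $\lambda$ in absolute value with probability at most $2e^{-n\lambda^2/(4\kappa)}$.

*Noise in (2).* In the run for $k\notin I_0$, the set $P$ and the scores depend only on the columns other than $X_k$. These columns are independent of $\xi_k$. For each $j\in S$, we therefore have $|\langle z_j,\xi_k\rangle_n|\le\lambda/4$ except with probability $2e^{-n\lambda^2/(64\kappa)}$.

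There are at most $4E(p+1)^2$ events in total. Since $\kappa/\lambda^2=256\kappa^5\theta^{-4}$, all hold with probability at least $1-\delta$ for large $C_1$. Assume that they do.

Fix $k\notin I_0$. As long as $P\subseteq I_0$, every $j\notin I_0\cup\{k\}$ has the score $z_j^*$. By induction, the final $P$ lies in $I_0$. The scores are orthogonal to $X_0$ and $X_P$, so

$$\langle z_j,X_k-X_S\zeta_{kS}\rangle_n=\langle z_j,\xi_k\rangle_n.$$

Thus $\zeta_{kS}$ is feasible in (2). Put $h=\hat g-\zeta_{kS}$. From $\|\hat g\|_1\le\|\zeta_{kS}\|_1$ we get $\|h_{S\setminus I_0}\|_1\le\|h_{S\cap I_0}\|_1$, and hence $\|h\|_1\le2s\|h\|_\infty$. For each $j\in S$,

$$|h_j|\le|\langle z_j,X_Sh\rangle_n|+\lambda\|h\|_1\le\lambda/2+\|h\|_\infty/8.$$

Therefore $\|h\|_\infty\le\lambda$. This proves item 4 and shows that $I_0^c$ contains no edge of $H$.

The covariance events and (S4) give items 2 and 3. They also show that $I_0$ contains no edge of $G$. Finally, $|\Sigma_{j0}|=|\beta_j|\psi_j\ge2\rho$ for $j\in I_0$, so $I_0\subseteq R$. This proves item 1. ∎

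#### S2.2 Proof of Theorem 3

Work on the event of Lemma S1. Define the projections $u_j$ for $I_0$ in any one environment.

*Step 1: every $j\in I_0$ and $k\in R\setminus I_0$ are joined in $G$ or in $H$.* By item 2, $k$ is not irrelevant. Choose an environment with $|\alpha_k|\ge\theta$. If neither edge were present, (S1) would give

$$\theta^2\le2\lambda\kappa+2\lambda\le\theta^2/(4\kappa),$$

which is false.

*Step 2: every $J\in\mathcal F$ has $|J|\le s+1$.* It suffices to show that the vectors $u_j$, $j\in J$, are linearly independent. We adapt the classical argument for mutually obtuse vectors. Change signs so that $\langle u_j,y\rangle\ge\rho$. Suppose $\sum_ja_ju_j=0$ with $a\ne0$, and write

$$v=\sum_ja_j^+u_j=\sum_ja_j^-u_j,\qquad\tau=\max(\|a^+\|_1,\|a^-\|_1)>0.$$

Since $\|y\|\le1$, we have $\|v\|\ge\langle v,y\rangle\ge\rho\tau$. But $a^+$ and $a^-$ have disjoint supports, so (S2) and item 3 give

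$$\|v\|^2=\sum_{j\ne k}a_j^+a_k^-\langle u_j,u_k\rangle\le2\lambda\tau^2=\rho^2\tau^2/2.$$

This is a contradiction. Since $I_0\in\mathcal F$, it follows that $m\in\{s,s+1\}$.

*Step 3: the family $\mathcal C=\{J\setminus I_0:J\in\mathcal F\}$ has at most $p-s+1$ members.* Suppose that $J,J'\in\mathcal F$ and $k,k'\notin I_0$ satisfy $k\in J\setminus J'$ and $k'\in J'\setminus J$. We show that $k$ and $k'$ are joined in $G$. Then $\mathcal C$ shatters no two elements, and the bound follows from [16].

If $j\in I_0\cap J$, then $j$ and $k$ are not joined in $G$. By Step 1 they are joined in $H$, which forces $j\in J'$. By symmetry, $I_0\cap J=I_0\cap J'$. Call this set $A$, and put $B=I_0\setminus A$.

For $l\in\{k,k'\}$, items 3 and 4 give $|\Sigma_{lj}|\le2\lambda$ for $j\in A$ and $|\zeta_{lj}|\le2\lambda$ for $j\in B$. Let $w=y-\sum_{j\in A}\beta_jx_j$, which is nonzero. By (S1),

$$u_l-\alpha_lw=\sum_{j\in A}\frac{\Sigma_{lj}}{\psi_j}x_j+\sum_{j\in B}\zeta_{lj}x_j.$$

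By (S4), the squared norm of the right side is at most $4\lambda^2\kappa s\le\lambda/4=\rho^2/16$. Also $\|u_l\|\ge|\Sigma_{l0}|\ge\rho$. The lines through $u_k$ and $u_{k'}$ therefore each make an angle of at most $\arcsin(1/4)$ with the line through $w$. Hence

$$|\Sigma_{kk'}|=|\langle u_k,u_{k'}\rangle|\ge\rho^2\cos\big(2\arcsin\tfrac14\big)=\tfrac78\rho^2>2\lambda.$$

By item 3, $k$ and $k'$ are joined in $G$.

*Step 4: counting.* For $J\in\mathcal F$, put $C=J\setminus I_0$ and

$$\bar J=C\cup\{j\in I_0:j\text{ has no }G\text{-neighbor in }C\}.$$

Then $J\subseteq\bar J\in\mathcal F$, and $\bar J$ depends only on $C$. By Step 3, at most $p-s+1$ members satisfy $J=\bar J$. These include all maximal members, so the algorithm does not stop at line 5. Step 2 now gives $I_0\in\mathcal L$ and the stated bound on sizes.

Any other $J\in\mathcal L$ equals $\bar J\setminus\{j\}$ for some $j\in I_0$, because $|\bar J|\le m\le|J|+1$. We claim that

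$$C=\{k\in R\setminus I_0:k\text{ is not joined to }j\text{ in }G\}.$$

The inclusion $\subseteq$ holds because $j\in\bar J$. Conversely, any such $k$ is joined to $j$ in $H$ by Step 1, and $j\notin J$ forces $k\in J$. Thus $j$ determines $C$, and hence $J$. There are at most $s$ such sets, so $|\mathcal L|\le p+1$.

*Step 5: running time.* Each of the $Ep$ runs of Section 3.1 has at most $p$ rounds of at most $p$ quadratic programs, followed by one linear program.

Maximal solutions of a 2-SAT formula are known to be efficiently enumerable [18]. For completeness, suppose $\mathcal F\ne\emptyset$. Use 2-SAT to form a graph $G^*$ on $\bigcup_{J\in\mathcal F}J$, joining two elements when no member of $\mathcal F$ contains both.

Every independent set of $G^*$ lies in a member of $\mathcal F$. This is clear for size at most two. For a larger set, delete each of three elements in turn, apply induction, and take the majority of the three resulting members. So the maximal members of $\mathcal F$ are the maximal independent sets of $G^*$, which can be listed with polynomial delay [17]. Every member of $\mathcal L$ is obtained from one of them by deleting at most one element. ∎

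#### S2.3 Proof of Proposition 4

Condition on a first sample for which Lemma S1 holds. Every $J\in\mathcal L\setminus\{I_0\}$ is then a rival, which proves the last assertion.

For $J\in\mathcal L$, Gershgorin's theorem and (S4) bound the smallest eigenvalue of $\Sigma_{JJ}$ below by $1/\kappa-2\lambda s\ge7/(8\kappa)$. Also $v_J\le1$ and $|J|\le s+1\le n'/4$.

In the second sample, given the design, $\hat b_{J,j}-b_{J,j}$ is a centered Gaussian with variance $v_J(\hat\Sigma_{JJ}^{-1})_{jj}/n'$. With $\hat v_J$ the usual unbiased estimate,

$$n'\frac{(\Sigma_{JJ}^{-1})_{jj}}{(\hat\Sigma_{JJ}^{-1})_{jj}}\sim\chi^2_{n'-|J|+1},\qquad(n'-|J|)\frac{\hat v_J}{v_J}\sim\chi^2_{n'-|J|}.$$

Each of the at most $E(p+1)^2$ estimates is therefore within $\Delta_0/5$ of its target, except with probability $3e^{-cn'\Delta_0^2/\kappa}$. By a union bound, with probability at least $1-\delta$,

$$\hat\Delta(I_0)\le2\Delta_0/5<3\Delta_0/5\le\hat\Delta(J)$$

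for every other $J\in\mathcal L$. ∎

#### S2.4 Proof of Proposition 5

We use the list form of Fano's argument. For $|I|\in\{0,3\}$, let $P_I$ be the centered law (1) with $\beta_j=\alpha_k=\theta$, $\zeta=0$, and all marginal variances equal to $1$. Use this law in every environment. It satisfies Assumptions 1–2.

For $|I|=3$, the laws $P_I$ and $P_\emptyset$ differ only in the conditional covariance of $x_I$ given $y$. This is $\mathbf I-\theta^2\mathbf 1\mathbf 1^T$ under $P_I$ and $(1-\theta^2)\mathbf I$ under $P_\emptyset$. Using $-\log(1-a)\le a+a^2$ for $0\le a\le1/2$,

$$\mathrm{KL}(P_I\|P_\emptyset)=\tfrac12\big\{3\log(1-\theta^2)-\log(1-3\theta^2)\big\}\le\tfrac92\theta^4.$$

Draw $I$ uniformly from the triples, and let $\pi$ be the resulting probability that $I\in\mathcal L$ and $|\mathcal L|\le p+1$. If the data instead came from $P_\emptyset$, independently of $I$, that probability would be at most $(p+1)/\binom p3\le1/p$. The data processing inequality gives

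$$\pi\log p-\log2\le\tfrac92nE\theta^4\le\tfrac14\log p.$$

Since $p\ge16$, we obtain $\pi\le1/2$. ∎

### S3 Proofs for Section 5

#### S3.1 Proof of Theorem 6

Remark 1 gives the polynomial-time algorithm. Both relaxed problems lie in NP, because a proposed set can be checked by computing regressions.

We reduce from the NP-complete problem of deciding whether a graph on $[p]$ has an independent set of size $m$ [24]. Let $\mathbf A$ be its adjacency matrix, let $t=1/(4p)$, and let $e\in\{1,2\}$. Write $d_S(j)$ for the number of neighbors of $j$ in $S$. The matrices below list the response first. They are strictly diagonally dominant, and hence positive definite.

For (a), take

$$\Sigma^{(e)}=\begin{pmatrix}1+emt^2&et\mathbf 1^T\\et\mathbf 1&e(\mathbf I+t\mathbf A)\end{pmatrix}.$$

The predictors $x_I$ are independent exactly when $I$ is an independent set. In that case $\beta_I=t\mathbf 1$ in both environments, and the residual variance is $1+e(m-|I|)t^2$. Each $\alpha_k^{(e)}$ is nonzero, since $\operatorname{Cov}(x_k,\varepsilon)=et(1-td_I(k))>0$. Thus $I$ is valid exactly when it is an independent set of size $m$.

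For (b), take

$$\Omega^{(e)}=\begin{pmatrix}1+emt^2&t\mathbf 1^T\\t\mathbf 1&(\mathbf I+t\mathbf A)/e\end{pmatrix}.$$

The effects are conditionally independent exactly when $I^c$ is an independent set, and then $\alpha_k^{(e)}=-et\ne0$. The precision matrix of $(y,x_I)$ is the Schur complement that eliminates $I^c$. Its $(0,0)$ entry is $1+e(m-|I^c|)t^2$. Its $(0,j)$ entry is $t(1-td_{I^c}(j))$, which is nonzero and does not depend on $e$. These entries determine the regression of $y$ on $x_I$. Thus $I$ is valid exactly when $I^c$ is an independent set of size $m$. ∎

#### S3.2 Proof of Theorem 7

*Reduction to 2-SAT.* Different components of the graph of nonzero covariances are independent. The regression of a variable on its parents therefore gives zero weight to other components, so no edge of the model joins two components. Restrict attention to the component $V$ containing $0$.

For $Q\subseteq V$ with $0\in Q$ and $|Q|\le r+1$, put $U=V\setminus Q$ and

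$$\mathcal S_Q=\{I\subseteq U:\ \Sigma_{II}\text{ and }\Omega_{U\setminus I,\,U\setminus I}\text{ are diagonal}\}.$$

For each such $Q$, each $I\in\mathcal S_Q$ and each $Q'\subseteq Q\setminus\{0\}$, output the support of the regression of $y$ on $x_{I\cup Q'}$.

This list contains $\mathcal P_r(\Sigma)$. Given a model, let $Q$ consist of $0$ and its mediators in $V$, and let $I$ consist of the nodes of $U$ without parents. The nodes of $I$ are independent. Those of $U\setminus I$ have no children, so they are independent given the remaining variables. Hence $I\in\mathcal S_Q$. If $Q'$ is the set of parents of $y$ in $Q$, then $I\cup Q'$ contains all parents of $y$ and no descendant. The regression recovers the parent set.

*Size of $\mathcal S_Q$.* Suppose $\mathcal S_Q$ shatters $\{j_1,\dots,j_d\}$. For $l\in U$, let $f_l$ be the function $I\mapsto1\{l\in I\}$ on $\mathcal S_Q$. Define

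$$W_i=\{l\in U:f_l=f_{j_i}\text{ or }f_l=1-f_{j_i}\},\qquad W=\textstyle\bigcup_iW_i.$$

These blocks are disjoint. If $j$ and $k$ lie in different blocks, then $(f_j,f_k)$ takes all four values.

We claim that if $j,k\in W$, $l\in U$ and $\Sigma_{jl}\Omega_{lk}\ne0$, then $j,k,l$ lie in one block. If $l\in\{j,k\}$, then either $j=k$ or one value of $(f_j,f_k)$ is forbidden, and the claim follows. Otherwise,

$$f_j\le1-f_l\le f_k.$$

So $j$ and $k$ lie in one block. Since $f_j$ takes the value $1$, we cannot have $f_k=1-f_j$. Hence $f_k=f_j$ and $f_l=1-f_j$, proving the claim.

The identity $\Sigma\Omega=\mathbf I$ now shows that

$$\Sigma_{WQ}\Omega_{QW}=\mathbf I-\Sigma_{WU}\Omega_{UW}$$

is block diagonal, with blocks $\mathbf I-\Sigma_{W_iW_i}\Omega_{W_iW_i}$. If such a block vanished, the conditional covariance of $x_{W_i}$ given all other variables would equal its marginal covariance. Then $x_{W_i}$ would be uncorrelated with all other variables, contradicting the connectedness of $V$. The rank of the matrix is therefore at least $d$. It is also at most $|Q|$, so $d\le r+1$.

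By [16], $|\mathcal S_Q|\le(p+1)^{r+1}$, and the branching in Remark 1 lists this family. There are at most $(p+1)^r$ choices of $Q$ and $2^r$ choices of $Q'$. This gives the stated list size and running time.

*Lower bound.* Let $w_0,\dots,w_r$ be independent standard Gaussians, and let $y=\sum_iw_i$. As predictors take $w_1,\dots,w_r$ and, for each $0\le i\le r$, a group of $\lfloor(p-r)/(r+1)\rfloor$ copies of $w_i$ with independent added noise. Any remaining predictors are independent noise.

Let $I$ contain one predictor from each group. Order the variables as $x_I$, then $y$, then $w_1,\dots,w_r$, then the rest, and regress each on its predecessors. The members of $I$ have no parents, and the variables after $w_r$ have no children. So there are at most $r$ mediators. The members of $I$ are independent and correlated with $y$, so the parent set of $y$ is $I$. Counting the choices of $I$ gives the bound. ∎
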